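# The Price of Exact Coverage for Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is misspecified, the usual target of inference is the projection of the sampling distribution onto the model in some divergence. Robust universal inference covers this target exactly for some divergences and only approximately for others. We ask how small an exact confidence set can be when the divergence may be chosen freely. Consider models of $m$ densities bounded by $A$, and $n$ observations from a member of the model with a fraction $\epsilon$ of outliers. Approximate confidence sets achieve squared Hellinger radius $O(u)$, where $u$ is an explicit quantity of order $\epsilon+\log(m/\alpha)/n$. We show that the smallest radius of an exact confidence set, over all divergences and all procedures, is $(1/2+o(1))\,u\log(A/u)$, whenever this tends to zero and $nu\to\infty$. The lower bound assumes nothing about the divergence. A logarithmic loss persists for two smooth densities and clean data, and without a density bound no divergence gives uniformly informative exact inference. The optimum is attained by one fixed divergence, a profiled form of Kullback–Leibler, with a finite-sample confidence set that does not need to know $\epsilon$.

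## 1. Introduction

A statistician who does not believe the working model $\mathcal P$ must still say what a confidence set is meant to cover. The standard answer is to pick a divergence $\rho$ and aim at the *projection*
$$\widetilde P\in\operatorname*{arg\,min}_{P\in\mathcal P}\rho(P^*\|P)$$
of the sampling distribution $P^*$. Building on universal inference [19], Park, Balakrishnan and Wasserman [16] construct confidence sets for projections by inverting tests of relative fit.

Their guarantees are of two kinds. For the Kullback–Leibler (KL) and density power (DP) divergences the sets are *exact*: they contain $\widetilde P$ with probability at least $1-\alpha$. For the Hellinger and total variation (TV) distances the sets are *$\nu$-approximate*: they contain some $P$ with $\rho(P^*\|P)\le\nu\rho(P^*\|\widetilde P)$. The second kind inherits the robustness of classical Hellinger and TV tests. It is harder to interpret, because no particular distribution is covered.

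Since the divergence is ours to choose, one may hope that a better choice removes the dilemma. *Is there a divergence whose projection can be covered exactly, by sets as small and as robust as the approximate ones? If not, which divergence comes closest?*

We answer both questions. We require exact coverage under misspecification, and we measure size when the model is nearly right, that is, when $P^*$ is an $\epsilon$-contamination of some $P\in\mathcal P$. For models of $m$ densities bounded by $A$, approximate sets lie within squared Hellinger distance $O(u)$ of $P$, where $u\asymp\epsilon+\log(m/\alpha)/n$ is defined in (2) below. Our main result, Theorem 3, shows that the best radius of an exact set, over all divergences, is asymptotically
$$\tfrac12\,u\log(A/u).$$
The lower bound allows $\rho$ to be any function of two distributions, and to depend on $n,m,\epsilon,\alpha$ and $A$. The upper bound is attained by
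$$\rho_\star(Q\|P)=\inf_{0<t\le1/e}\left\{\int q\log\frac{q}{p+t}\,d\mu+e\,t\right\},\tag{1}$$
which depends on none of them. Here $\mu$ is the reference probability measure.

**Example 1.** Suppose the model consists of two smooth densities on $[0,1]$, one of which generated the data, and fix $\alpha$. A likelihood-ratio test separates them once their squared Hellinger distance is of order $1/n$. So does an approximate confidence set. An exact confidence set needs order $(\log n)/n$ for some pairs, whatever the divergence (Corollary 2). The guarantee under misspecification thus has a cost even when the model is correct.

### 1.1 Related Work

Earlier work on confidence sets under misspecification takes the criterion as given. This includes [16], the general construction of Takatsu and Kuchibhotla [17], and the minimax theory of Kim and Ramdas [11] for the index of a smallest mean.

The closest lower bounds also concern a given criterion. Bousquet, Kane and Moran [6] show that choosing between two distributions in TV requires a slack factor of 3. Modak, Balakrishnan and Suresh [14] show that squared Hellinger distance requires at least $2+\sqrt2$. These proofs compute the divergence on a hard instance, so they leave other divergences open. We borrow their device of hiding structure at a scale where the sample has no collisions. Related impossibility results appear in [1, 8, 15]. We know of no earlier lower bound on confidence sets that holds for all divergences at once. Our argument replaces the computation by a cycle of comparisons, as in Condorcet's paradox and its probabilistic versions [18]. The step that produces $\log m$ is a standard soft-covering argument [9].

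On the constructive side, adding a constant noise density to a likelihood is familiar from robust clustering [2, 7]. Logarithmic factors are likewise familiar from upper bounds on KL by Hellinger distance [21], and estimators built from pairwise tests avoid them [3, 5]. Our result shows that exact inference cannot avoid them. We calibrate our tests with the betting statistic for a mean bounded on one side [10, 20].

## 2. Background

### 2.1 Exact Confidence Sets and Their Radius

Let $\mathcal D$ be a class of distributions with densities, written in lowercase, relative to a probability measure $\mu$. The main case is $\mathcal D_A$, the densities bounded by $A\ge2$. We write $\mathsf H^2(P,Q)=1-\int\sqrt{pq}\,d\mu$. An *$\epsilon$-contamination* of $P$ is a distribution $(1-\epsilon)P+\epsilon R$ with $R$ arbitrary. Throughout, $m\ge2$, $0<\alpha\le1/20$, and $X_1,\dots,X_n$ are i.i.d.

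A *divergence* is any map $\rho:\mathcal D\times\mathcal D\to[0,\infty]$. A *model* is a subset of $\mathcal D$ with at most $m$ elements. A *procedure* assigns to each model $\mathcal P$ and each sample a possibly randomized set $C=C(\mathcal P)\subseteq\mathcal P$.

The procedure is **exact for $\rho$** if
$$\mathbb P_{P^*}(\widetilde P\in C)\ge1-\alpha$$
for every model, every $P^*\in\mathcal D$ and every projection $\widetilde P$. As in [16], the requirement applies to each minimizer when there are several.

The procedure has **radius at most $r$** if
$$\mathbb P_{P^*}\big(\mathsf H^2(P,P')\le r\text{ for all }P'\in C\big)\ge0.9$$
for every model, every $P\in\mathcal P$ and every $\epsilon$-contamination $P^*\in\mathcal D$ of $P$. Let $\mathsf R(\rho)$ be the infimum of such $r$ over procedures that are exact for $\rho$. Our object of study is $\inf_\rho\mathsf R(\rho)$.

### 2.2 Two Benchmarks

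For $x\ge\epsilon$ put $I(x)=x-\epsilon-\epsilon\log(x/\epsilon)$, with $I(x)=x$ when $\epsilon=0$. Define $u>\epsilon$ by
$$nI(u)=\log(m/\alpha).\tag{2}$$
Thus $\alpha/m$ is the Chernoff bound on the probability that a Poisson count with mean $nu$ is at most $n\epsilon$. Since $0\le\epsilon\log(u/\epsilon)\le u/e$,
$$\epsilon+\frac{\log(m/\alpha)}n\le u\le2\Big(\epsilon+\frac{\log(m/\alpha)}n\Big).$$
In particular $nu\ge1$.

**Approximate coverage gives radius $O(u)$.** This follows from classical results, and we use it only for comparison. For each pair $P_0,P_1$ there is a test whose errors are at most $\exp\{-cn\mathsf H^2(P_0,P_1)\}$ over the Hellinger balls of radius $\mathsf H(P_0,P_1)/4$ about the two hypotheses. There is also an estimator with $\mathsf H^2(P^*,\widehat P_1)=O(u)$ with probability $0.95$; see [5] for both facts.

Compute $\widehat P_1$ on half the data. On the other half, exclude $P_0$ if it loses its test against $\widehat P_1$ and $\mathsf H^2(P_0,\widehat P_1)$ exceeds a large multiple of $\log(m/\alpha)/n$. The inequality $5\mathsf H(P^*,P_0)\le\mathsf H(P^*,\widehat P_1)$ places $P^*$ in the ball about $P_0$, so this set is 5-approximate by [16, Theorem 2]. A union bound gives radius $O(u)$.

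**Density power divergences lose a polynomial factor.** For $\beta>0$, the DP divergence [4] is
$$\mathsf{DP}_\beta(Q\|P)=\int\big\{p^{1+\beta}-(1+1/\beta)p^\beta q+q^{1+\beta}/\beta\big\}\,d\mu.$$

**Example 2.** Let $v=\epsilon+1/(2n)$ be small. Let $U_0,\dots,U_3$ be uniform on disjoint subintervals of $[0,1]$ of lengths $1/2,1/8,1/8,v$. Put
$$P_1=(1-r)U_0+rU_1,\qquad P_0=(1-v)\{(1-r)U_0+rU_2\}+vU_3,$$
and $Q=(1-v)P_1+vU_3$. Then $\mathsf{DP}_\beta(Q\|P_0)\le(1+1/\beta)8^\beta r^{1+\beta}$, while $\mathsf{DP}_\beta(Q\|P_1)\ge v/\beta$. For $r=c_\beta v^{1/(1+\beta)}$ with $c_\beta$ small, the projection of $Q$ is therefore $P_0$.

Now $Q$ is within TV distance $1/(2n)$ of $(1-\epsilon)P_1+\epsilon U_3$. Under the latter distribution an exact set contains $P_0$ with probability at least $1/2-\alpha$. Since $\mathsf H^2(P_0,P_1)\ge r$, we have $\mathsf R(\mathsf{DP}_\beta)\gtrsim(\epsilon+1/n)^{1/(1+\beta)}$ already on $\mathcal D_2$.

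## 3. A Failure Shared by All Divergences

Example 2 evaluates the divergence, which we cannot do for an arbitrary $\rho$. We use only that every finite family has a best member, which is then a projection onto each subfamily containing it. We design families in which *every* member lies in a subfamily where the data appear to contradict it.

### 3.1 A Hiding Lemma

Let $\Omega$ be a finite set of *cells*. Let $\mu_0$ and $\mu_{s,\omega}$, for $1\le s\le M$ and $\omega\in\Omega$, be mutually singular distributions. For a nonnegative vector $p$ on $\Omega$ with total mass $|p|\le1$, and permutations $\sigma=(\sigma_1,\dots,\sigma_M)$ of $\Omega$, define the distribution
$$p^\sigma=(1-|p|)\mu_0+\frac1M\sum_{s=1}^M\sum_{\omega\in\Omega}p(\sigma_s(\omega))\,\mu_{s,\omega}.$$
It consists of $M$ shuffled copies of $p$. Hellinger and TV distances, contamination relations, and the laws of likelihood ratios among such distributions do not depend on $M$ or on the common $\sigma$.

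A *configuration* consists of a vector $q$, a finite family of vectors $(p_z)_{z\in\mathcal V}$ with $|\mathcal V|\ge2$, and, for each $z$:

- a set $\Gamma_z\subseteq\mathcal V$ with $z\in\Gamma_z$ and $|\Gamma_z|\le m$;
- a partition $\mathcal A_z$ of $\Omega$ on whose atoms each $p_{z'}$, $z'\in\Gamma_z$, is constant.

Let $\bar q_z$ be obtained by averaging $q$ over each atom of $\mathcal A_z$, and let $\mathcal P_z^\sigma=\{p_{z'}^\sigma:z'\in\Gamma_z\}$.

**Lemma 1.** *Suppose all $q^\sigma$ and $p_z^\sigma$ belong to $\mathcal D$. If $C$ is exact for some divergence, then there are $z$ and $\sigma$ such that*
$$\mathbb P_{\bar q_z^\sigma}\big(p_z^\sigma\notin C(\mathcal P_z^\sigma)\big)\le\alpha+2n|q|\sqrt{\frac{\log|\mathcal V|}{M}}.$$

*Proof.* Put $y=n|q|\sqrt{\log|\mathcal V|/M}$. We may assume $y\le1/2$. The case $q=0$ is immediate, since then $\bar q_z=q$, so assume also $y>0$.

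Draw the $\sigma_s$ independently and uniformly. Some fixed $z$ minimizes $\rho(q^\sigma\|p_z^\sigma)$ over $\mathcal V$ with probability at least $1/|\mathcal V|$. On that event $p_z^\sigma$ is a projection of $q^\sigma$ onto $\mathcal P^\sigma_z$, so
$$F(\sigma):=\mathbb P_{q^\sigma}\big(p_z^\sigma\notin C(\mathcal P_z^\sigma)\big)\le\alpha.$$

Let $\mathcal F$ be generated by the sets $\sigma_s^{-1}(S)$, for $S\in\mathcal A_z$ and $s\le M$. Then $\mathcal P_z^\sigma$, $p_z^\sigma$ and $\bar q_z^\sigma$ are $\mathcal F$-measurable. Given $\mathcal F$, the $\sigma_s$ are independent, and $\mathbb E[q\circ\sigma_s\mid\mathcal F]=\bar q_z\circ\sigma_s$.

With $\mathcal F$ fixed, changing one $\sigma_s$ moves $q^\sigma$ by at most $|q|/M$ in TV, and so changes $F$ by at most $n|q|/M$. The bounded differences inequality [13] gives
$$\mathbb P\big(F\le\mathbb E[F\mid\mathcal F]-y\big)\le\exp\Big(-\frac{2My^2}{n^2|q|^2}\Big)=|\mathcal V|^{-2}<|\mathcal V|^{-1}.$$
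Hence $\mathbb E[F\mid\mathcal F]\le\alpha+y$ at some $\sigma$.

It remains to compare the sample laws $\mathbb E[(q^\sigma)^{\otimes n}\mid\mathcal F]$ and $(\bar q_z^\sigma)^{\otimes n}$. Under either law, each observation comes from $\mu_0$ with probability $1-|q|$, and from each copy with probability $|q|/M$. Given these choices, the two laws agree if no copy is chosen twice, because the copies are conditionally independent. Their TV distance is thus at most $n^2|q|^2/(2M)\le y$. $\square$

The proof also works if ties in $\rho$ are broken by a fixed ordering of $\mathcal D$ and only the selected minimizer must be covered.

### 3.2 Failure Without a Density Bound

**Theorem 1.** *Let $K,M\ge1$ and $b\ge2$ be integers. Suppose $\mathcal D$ contains all mixtures of some $M(K+2)b^K$ mutually singular distributions. Let $C$ be exact for some divergence, and put $\delta=2n\sqrt{\log(K+2)/M}$. Then there are a model $\{P_0,P_1\}$ with $\mathsf{TV}(P_0,P_1)\ge1-1/b$, and a $\frac1{K+2}$-contamination $Q$ of $P_1$, such that*
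$$\mathbb P_Q(P_0\notin C)\le\alpha+\delta,\qquad\mathbb P_{P_1}(P_0\notin C)\le\alpha+\delta+\frac n{K+2}.$$

*Proof.* Let $\Omega$ consist of $K+2$ blocks of $b^K$ cells, indexed by $i\in\mathbb Z_{K+2}$. For $0\le k\le K$, let $U_{i,k}$ be uniform on the first $b^{K-k}$ cells of block $i$. For $z\in\mathcal V=\mathbb Z_{K+2}$, give block $i$ the state $k_i=i+z\in\{0,\dots,K+1\}$, and set
$$p_z=\frac1{K+1}\sum_{i:\,k_i\le K}U_{i,k_i},\qquad q=\frac1{K+2}\sum_iU_{i,K}.$$
All these vectors have mass one, so $\mu_0$ is not needed. Take $\Gamma_z=\{z,z+1\}$, and let $\mathcal A_z$ split each block according to the values of $(p_z,p_{z+1})$.

Averaging turns $U_{i,K}$ into $U_{i,k+1}$ on a block in state $k<K$, and into $U_{i,0}$ on the block in state $K+1$. It leaves the block $i^*$ in state $K$ unchanged. Therefore
$$\bar q_z=\frac{K+1}{K+2}\,p_{z+1}+\frac1{K+2}\,U_{i^*,K}.$$
Also $\sum_\omega\min(p_z,p_{z+1})=K/\{b(K+1)\}\le1/b$. Lemma 1 gives the first bound with $P_0=p_z^\sigma$, $P_1=p_{z+1}^\sigma$ and $Q=\bar q_z^\sigma$. The second follows from $\mathsf{TV}(Q^{\otimes n},P_1^{\otimes n})\le n/(K+2)$. $\square$

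**Corollary 1.** *Let $C$ be exact for some divergence.*

1. *Let $\mathcal D$ contain all step densities on $[0,1]$. For every $n$ and $\eta>0$ there is a model $\{P_0,P_1\}$ with $\mathsf{TV}(P_0,P_1)\ge1-\eta$ and $\mathbb P_{P_1}(P_0\notin C)\le\alpha+\eta$.*
2. *Let $\mathcal D$ be all distributions on $\{0,1\}^d$, with $d\to\infty$ and $n\le2^{d/5}$. There is a model with $\mathsf{TV}(P_0,P_1)>0.99$ for which $P_0$ is excluded with probability at most $\alpha+o(1)$ under some $(14/d)$-contamination of $P_1$. If $n=o(d)$, the same holds under $P_1$ itself.*

*Proof.* For part 1, take $b$ and $K$ large, and then $M$ large. For part 2, take $b=128$, $K=\lfloor d/14\rfloor$ and $M=\lfloor2^{d/2}/(K+2)\rfloor$. $\square$

In both parts a single observation distinguishes $P_0$ from $P_1$ with small error, yet an exact set does essentially no better than one that ignores the data. The tolerance $1/d$ recalls Maronna's bound for affine equivariant M-estimators [12]. Here neither equivariance nor any form of criterion is assumed.

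## 4. Exact Inference for a Profile Divergence

We now work in $\mathcal D_A$ on an arbitrary probability space. The divergence (1) lets each candidate add a constant $t$ to its density at a cost of $et$. The next result shows that this cost is high enough to retain control of the Hellinger distance. Its proof is in Appendix A.

**Proposition 1.** *For all densities $p_0,p_1$, all $t\ge0$ and all $0<a\le1/2$,*
$$\int p_1^{1-a}(p_0+t)^a\,d\mu\le1-2a(1-2a)\mathsf H^2(P_0,P_1)+aet.\tag{3}$$
*Consequently $2\mathsf H^2(Q,P)\le\rho_\star(Q\|P)\le\mathsf{KL}(Q\|P)$ on $\mathcal D_A$.*

In particular, the projection is $P^*$ whenever the model is correct.

### 4.1 Tests of Relative Fit

Our tests are indexed by triples $\theta=(a,\lambda,\tau)$ with
$$a\in\{\tfrac14,\tfrac15,\dots\},\qquad\lambda\in\{a,2a,\dots,1-a\},\qquad\tau=2^l/n\le\tfrac16\quad(l=0,1,\dots).$$
The weights $\pi_\theta=a^3/(l+1)^2$ sum to less than one. Put
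$$B=\max\Big\{1+\log\frac{A+1}\tau,\ \frac2{a^2}\Big\},\qquad T_t(x)=\log\frac{p_1(x)+\tau}{p_0(x)+t}+e(t-\tau).$$
Since $2e\tau\le1$,
$$T_t-e\tau\ge-B\qquad\text{for }0<t\le1.\tag{4}$$
The evidence against $P_0$ in favor of $P_1$ is
$$E_\theta(P_0,P_1)=\inf_{0<t\le1/e}\ \prod_{i=1}^n\Big(1+\frac{\lambda}{B}T_t(X_i)\Big).$$

### 4.2 The Confidence Set

Inverting these tests gives
$$C_\star=\Big\{P_0\in\mathcal P:\ E_\theta(P_0,P_1)<\frac m{\alpha\pi_\theta}\ \text{ for all }P_1\in\mathcal P\text{ and all }\theta\Big\}.$$

**Theorem 2.** *If $\rho_\star(P^*\|P_0)\le\rho_\star(P^*\|P_1)$, then $\mathbb E_{P^*}E_\theta(P_0,P_1)\le1$. Hence $C_\star$ is exact for $\rho_\star$ at every sample size.*

*Proof.* The value $t=\tau$ is admissible in the definition of $\rho_\star(P^*\|P_1)$, so
$$\inf_t\mathbb E_{P^*}T_t\le\rho_\star(P^*\|P_0)-\rho_\star(P^*\|P_1)\le0.$$
All factors in $E_\theta$ are positive by (4). By independence,
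$$\mathbb E_{P^*}E_\theta\le\inf_t\big(1+\lambda\mathbb E_{P^*}T_t/B\big)^n\le1.$$
For $P_0=\widetilde P$, apply Markov's inequality and sum over $P_1$ and $\theta$. $\square$

The proof does not use the bound on the density of $P^*$. Coverage holds for every $P^*$ if the projection is defined as a minimizer of $\inf_t\{et-\int\log(p+t)\,dP^*\}$. For an infinite model, one can fix $\theta$, take $P_1$ to be a pilot estimate from separate data, and use the threshold $1/\alpha$, as in [16].

## 5. Size of Exact Confidence Sets

**Theorem 3.** *Let $\mathcal D=\mathcal D_A$, with $\mu$ Lebesgue measure on $[0,1]$. There are universal constants $u_0,c_1,c_2>0$ such that, whenever $u\le u_0$,*
$$c_1\min\{1,u\log(A/u)\}\ \le\ \inf_\rho\mathsf R(\rho)\ \le\ \mathsf R(\rho_\star)\ \le\ c_2\min\{1,u\log(A/u)\}.$$
*Along any such sequence of $(n,m,\epsilon,\alpha,A)$ with $u\log(A/u)\to0$ and $nu\to\infty$,*
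$$\inf_\rho\mathsf R(\rho)\sim\mathsf R(\rho_\star)\sim\frac u2\log\frac Au.$$
*The upper bounds are attained by $C_\star$, and hold on every probability space.*

The proof is in Appendix B. Within the asymptotic regime of the theorem, the optimal radius is
$$\frac{\log(m/\alpha)}{2n}\log\frac{An}{\log(m/\alpha)}\quad\text{if }\epsilon=0,\qquad\qquad\frac\epsilon2\log\frac A\epsilon\quad\text{if }\log(m/\alpha)=o(n\epsilon).$$
The logarithm therefore multiplies the contributions of contamination, model size and confidence level alike. Taking $A=2^d$ in the upper bound shows that the orders $1/d$ and $d$ in Corollary 1 are sharp.

The cycle in Theorem 1 explains where the logarithm comes from. Each step abandons one block and concentrates the mass on $K$ others. The abandoned block can have mass about $u$ without being detected. Densities can rise from about $u$ to $A$, so the logarithms of the $K$ concentration factors add up to about $\log(A/u)$. Concentrating a block of mass $u$ by a factor $e^x$, with $x$ small, contributes about $ux/2$ to $\mathsf H^2$.

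The logarithm is not an artifact of discontinuous densities.

**Corollary 2.** *Fix $\alpha$ and an integer $\ell\ge1$. Let $\mathcal D$ consist of the densities on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by a fixed, sufficiently large $A$. For $m=2$ and $\epsilon=0$, we have $\inf_\rho\mathsf R(\rho)\asymp(\log n)/n$ as $n\to\infty$.*

## 6. Discussion

The distinction between exact and approximate confidence sets in [16] cannot be removed by a better choice of divergence. Exact coverage multiplies the squared radius $u$ by a factor of order $\log(A/u)$. This is mild for low-dimensional bounded densities. It grows linearly with the dimension when $A$ grows exponentially. The bound also applies to divergences with very stable projections, such as the Hellinger distance, so it is not explained by instability of the target.

Our results concern the worst case over finite models. The lower bound uses that the ranking of two candidates does not depend on the model containing them, and it does not rule out better behavior within a particular parametric family. We have not determined the leading constant when $nu$ stays bounded, or over smoothness classes.

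## Appendix A. Proofs from Section 4

*Proof of Proposition 1.* We claim that for $y,t\ge0$,
$$(y+t)^a\le1+a\big\{2(1-2a)(\sqrt y-1)+2a(y-1)+et\big\}.\tag{5}$$
Fix $x=y+t$. The right side is concave in $y\in[0,x]$, so it suffices to check the endpoints.

At $y=x$, the inequality $x-1\ge2(\sqrt x-1)$ shows that the right side is at least $1+2a(\sqrt x-1)$. This is at least $x^a$, because $2a\le1$.

At $y=0$, the right side is $1-2a+2a^2+aex$. The weighted arithmetic–geometric mean inequality gives
$$x^a\le aex+(1-a)e^{-a/(1-a)}\le aex+e^{-2a}\le aex+1-2a+2a^2.$$
This proves (5). Substitute $(p_0/p_1,\,t/p_1)$ for $(y,t)$, multiply by $p_1$, and integrate over $\{p_1>0\}$ to obtain (3).

By Jensen's inequality and (3),
$$\int q\log\frac q{p+t}\,d\mu\ge-\frac1a\log\int q^{1-a}(p+t)^a\,d\mu\ge2(1-2a)\mathsf H^2(Q,P)-et.$$
Letting $a\downarrow0$ gives $\rho_\star\ge2\mathsf H^2$. Letting $t\downarrow0$ in (1) gives $\rho_\star\le\mathsf{KL}$. $\square$

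## Appendix B. Proofs from Section 5

### B.1 Upper Bound in Theorem 3

Let $P^*=(1-\epsilon)P_1+\epsilon R$ with $P_1\in\mathcal P$. Generate the sample by first choosing which observations come from $R$, and let $N\sim\mathrm{Bin}(n,\epsilon)$ be their number. Fix $\theta$, and for $P_0\in\mathcal P$ put
$$\Delta=2(1-2a)\mathsf H^2(P_0,P_1)-2e\tau\ \ge-1.$$

**Step 1: a negative moment.** Let $\mathcal T=\{\tau,2\tau,\dots,\lceil1/(e\tau)\rceil\tau\}$. This grid lies in $(0,1]$ and has at most $1/\tau$ points. For $t\in\mathcal T$ put $W_t=T_t-e\tau$, so that $W_t\ge-B$ by (4). If $t\in(0,1/e]$ is rounded up to $t'\in\mathcal T$, then $T_t\ge W_{t'}$. By (3),
$$\mathbb E_{P_1}e^{-aW_t}\le e^{-ae(t-2\tau)}\int p_1^{1-a}(p_0+t)^a\,d\mu\le e^{-a\Delta}.$$

Put $\xi=a^2B-1\ge a^2B/2$. For $w\ge-B$, regard $(1+\lambda w/B)^{-\xi}$ as a function of $y=e^{-aw}$. Its derivative in $y$ is a positive multiple of $e^{aw}(1+\lambda w/B)^{-\xi-1}$. This expression is nondecreasing in $w$, since
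$$a(1+\lambda w/B)\ge a^2\ge(\xi+1)\lambda/B.$$
The function is therefore increasing and concave in $y$. Jensen's inequality gives
$$\mathbb E_{P_1}(1+\lambda W_t/B)^{-\xi}\le(1+\lambda\Delta/B)^{-\xi}.\tag{6}$$

**Step 2: a finite-sample bound.** Condition on the positions of the outliers. Apply Markov's inequality to the product over the clean observations, using (6), and take a union bound. With probability at least $0.95$, for all $P_0\in\mathcal P$ and $t\in\mathcal T$,
$$\sum_{i\text{ clean}}\log\Big(1+\frac\lambda BW_t(X_i)\Big)\ge(n-N)\log\Big(1+\frac{\lambda\Delta}B\Big)-\frac{\log(20m/\tau)}\xi.$$
Each outlier contributes a factor of at least $1-\lambda$ to $E_\theta$. Also $\log(20m/\tau)\le nu+B$. On this event, every $P_0\in C_\star$ therefore satisfies
$$(n-N)\log\Big(1+\frac{\lambda\Delta}B\Big)\le nI(u)+N\log\frac1{1-\lambda}+\log\frac1{\pi_\theta}+\frac2{a^2}\Big(1+\frac{nu}B\Big).\tag{7}$$
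By Chebyshev's inequality, with probability at least $0.95$ we also have $N\le n\epsilon+\sqrt{20nu}\le6nu$.

**Step 3: choosing $\theta$.** Fix $a$ and suppose $u\le1/12$. Since $nu\ge1$, there is an admissible $\tau\in[u,2u)$. Put $x=1-\epsilon/u$, and choose an admissible $\lambda$ with $|\lambda-x|\le a$. Using $\log y\le y-1$ and $\lambda(1-\lambda)\ge a(1-a)$,
$$
\begin{aligned}
I(u)+\epsilon\log\frac1{1-\lambda}&=u\Big\{x+(1-x)\log\frac{1-x}{1-\lambda}\Big\}\\
&\le u\Big\{\lambda+\frac{(\lambda-x)^2}{1-\lambda}\Big\}\le(1+2a)\lambda u.
\end{aligned}
$$
With probability at least $0.9$, (7) thus holds with right side at most $(1+2a)\lambda nu+D$, where
$$D=(\sqrt{20nu}+3)\log\frac1a+2\log\log_2(4nu)+\frac2{a^2}\Big(1+\frac{nu}B\Big).$$

For $a=1/4$ we have $D=O(nu)$, $n-N\ge n/2$ and $B=O(\log(A/u))$, with universal constants. Hence $\Delta=O(uB)$, and so $\mathsf H^2(P_0,P_1)=O(u\log(A/u))$. The bound $\mathsf H^2\le1$ is trivial.

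In the asymptotic regime, $u\to0$ and $nu\to\infty$. For each fixed $a$ we then have $B\sim\log(A/u)\to\infty$, $D=o(nu)$ and $N=o(n)$. Since $\lambda\ge a$, it follows that $\Delta\le(1+2a+o(1))uB$. Hence
$$\mathsf H^2(P_0,P_1)\le\Big(\frac{1+2a}{1-2a}+o(1)\Big)\frac u2\log\frac Au.$$
The set $C_\star$ does not depend on our choice of $a$, so we may let $a\downarrow0$. $\square$

### B.2 A Configuration with $m$ Candidates

We refine the cycle of Theorem 1. The steps become small, and each member gets $m-1$ successors that abandon different blocks.

**Proposition 2.** *Let $g\ge2$ and $K\ge1$ be integers, let $\gamma\in(0,1)$ be rational, and let $v>0$ and $\kappa\in[0,1]$. Suppose*
$$\kappa v\le\epsilon,\qquad w:=(K+1+g)v\le\tfrac12,\qquad8w\gamma^{-K}\le A.\tag{8}$$
*Let $Y_1,\dots,Y_n$ be i.i.d., equal to $\kappa$ with probability $\kappa v$, to $\frac{g-\kappa}{g-1}$ with probability $(g-\kappa)v$, and to $1$ otherwise. If*
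$$\mathbb P\Big(\prod_{i=1}^nY_i>\frac{m-1}{20\alpha}\Big)\le\frac14,\tag{9}$$
*then $\mathsf R(\rho)\ge Kv(1-\sqrt\gamma)$ on $\mathcal D_A$ for every $\rho$.*

*Proof.* **The family.** Put $J=g^{m-2}$. Choose $h$ so that $\gamma^kh$ is an integer for $0\le k\le K$. Let $\Omega$ consist of $J(K+1+g)$ blocks of $h$ cells, and let $U_{i,k}$ be uniform on the first $\gamma^kh$ cells of block $i$.

Let $\mathcal V$ be the set of all assignments $z$ of states to blocks with $J$ blocks in each of the states $0,\dots,K$, with $J$ blocks *off*, and with $(g-1)J$ blocks *high*. Define
$$q=\frac vJ\sum_iU_{i,K},\qquad p_z=\frac{v}{J(1-\kappa v)}\Big\{\sum_{i:\,z_i\in\{0,\dots,K\}}U_{i,z_i}+\frac{g-\kappa}{g-1}\sum_{i:\,z_i\text{ high}}U_{i,K}\Big\}.$$
Then $|q|=w$ and $1-|p_z|=(1-w)/(1-\kappa v)$.

**The models.** Call a block a *top block* of $z$ if it is high or in state $K$. There are $gJ=g^{m-1}$ top blocks. Label them bijectively by $\{1,\dots,g\}^{m-1}$. For $1\le j\le m-1$, define the successor $z^j$ as follows:

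- a block in state $k<K$ moves to state $k+1$;
- an off block moves to state $0$;
- a top block becomes off if the $j$th coordinate of its label is $1$, and high otherwise.

The counts are preserved, so $z^j\in\mathcal V$. Let $\Gamma_z=\{z,z^1,\dots,z^{m-1}\}$. Let $\mathcal A_z$ split each block according to the values of the vectors $p_{z'}$, $z'\in\Gamma_z$. Then
$$\bar q_z=\frac vJ\Big\{\sum_{i:\,z_i\in\{0,\dots,K-1\}}U_{i,z_i+1}+\sum_{i:\,z_i\text{ off}}U_{i,0}+\sum_{i\text{ top}}U_{i,K}\Big\}.$$

Let $\mu_0$ be uniform on $[0,1/2)$, and let the $\mu_{s,\omega}$ be uniform on $M|\Omega|$ equal subintervals of $[1/2,1)$. A vector entry $p(\omega)$ then gives density $2|\Omega|p(\omega)$. So all $q^\sigma$ and $p_z^\sigma$ have density at most $\max\{2,8w\gamma^{-K}\}\le A$.

Let $C$ be exact, and apply Lemma 1 with $M$ large. We obtain $z$ and $\sigma$ such that, writing $P_0=p_z^\sigma$, $P_j=p_{z^j}^\sigma$ and $\bar Q=\bar q_z^\sigma$,
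$$\mathbb P_{\bar Q}(P_0\notin C)\le1.1\,\alpha.\tag{10}$$

**Separation.** We bound $(1-\kappa v)$ times the affinity of $P_0$ and $P_j$. The component $\mu_0$ contributes $1-w$. Blocks in states $0,\dots,K-1$ under $z$ contribute $Kv\sqrt\gamma$, and off blocks contribute nothing. Top blocks contribute at most $(1+g-\kappa)v$, by Cauchy–Schwarz. Subtracting the sum from $1-\kappa v$ gives
$$\mathsf H^2(P_0,P_j)\ge(1-\kappa v)\mathsf H^2(P_0,P_j)\ge Kv(1-\sqrt\gamma).\tag{11}$$

**Indistinguishability.** Let $L_j$ equal $\kappa$ on the top blocks that $z^j$ turns off, $\frac{g-\kappa}{g-1}$ on the other top blocks, and $1$ elsewhere. Put $dG_j=L_j\,d\bar Q$. Comparing the formulas for $\bar q_z$ and $p_{z^j}$ shows that
$$G_j=(1-\kappa v)P_j+\kappa vR_j,$$
where $R_j$ is a distribution on the blocks turned off. Thus $G_j$ is an $\epsilon$-contamination of $P_j$. It lies in $\mathcal D_A$ by (8).

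Under $G_j$, the variable $L_j$ has the law of $Y_1$. Under $\bar Q$, given that a top block is drawn, the coordinates of its label are independent and uniform, and each $L_j$ has conditional mean one. Therefore
$$\mathbb E_{G_j}L_{j'}=\mathbb E_{\bar Q}L_jL_{j'}=1\qquad(j'\ne j).$$

Let $\Lambda_j=\prod_iL_j(X_i)$ and $\Lambda=\frac1{m-1}\sum_j\Lambda_j$. If $\Lambda>1/(4\alpha)$, then
$$\Lambda_j>\frac{m-1}{20\alpha}\qquad\text{or}\qquad\frac1{m-1}\sum_{j'\ne j}\Lambda_{j'}>\frac1{5\alpha}.$$
Under $G_j$, the first event has probability at most $1/4$ by (9). The second has probability at most $5\alpha\le1/4$ by Markov's inequality. Since $\Lambda$ is the likelihood ratio of $\frac1{m-1}\sum_jG_j^{\otimes n}$ to $\bar Q^{\otimes n}$, (10) gives
$$\frac1{m-1}\sum_j\mathbb P_{G_j}(P_0\notin C)\le\frac{1.1\,\alpha}{4\alpha}+\frac12<0.9.$$
So for some $j$, the set $C$ contains $P_0$ with probability greater than $0.1$ under $G_j$. With (11), this proves the claim. $\square$

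### B.3 Lower Bound in Theorem 3

Fix $\eta\in(0,1)$ and a rational $\gamma\in(0,1)$. We first choose $v,\kappa,g$ satisfying (9) and $\kappa v\le\epsilon$.

**Large $nu$.** Take $v=(1-\eta)u$ and $g=1+\lceil4/\eta^2\rceil$. If $v\le\epsilon$, take $\kappa=1$. Then $Y_i\equiv1$, and (9) holds because $(m-1)/(20\alpha)\ge1$.

Otherwise take $\kappa=\epsilon/v$. From $0\le\log\frac{g-\kappa}{g-1}\le\frac{1-\kappa}{g-1}$ we get
$$\mathbb E\log Y_1\le I(v)+\frac v{g-1},\qquad\mathbb E\log^2Y_1\le v\Big\{\kappa\log^2\kappa+\frac g{(g-1)^2}\Big\}\le3v.$$
Moreover,
$$I(u)-I(v)=\int_v^u\frac{x-\epsilon}x\,dx\ge\frac{\eta^2u}2.$$
Hence $\sum_i\log Y_i$ has mean at most $\log(m/\alpha)-\eta^2nu/4$ and variance at most $3nu$. The logarithm of the threshold in (9) is at least $\log(m/\alpha)-\log40$. By Chebyshev's inequality, (9) holds once $nu\ge C_\eta$, for a constant $C_\eta$ depending only on $\eta$.

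**Bounded $nu$.** If $nu<C_\eta$, take $v=1/(20n)$, $\kappa=0$ and $g=2$. All $Y_i$ equal one with probability at least $0.9$, so (9) holds. Here $u/(20C_\eta)\le v\le u$.

**Choosing $K$.** In either case put
$$K=\min\Big\{\Big\lfloor\frac{(1-\eta)\log(A/v)}{\log(1/\gamma)}\Big\rfloor,\ \Big\lfloor\frac1{4v}\Big\rfloor\Big\}.$$
Then
$$w\le\tfrac14+(1+g)v,\qquad8w\gamma^{-K}\le8A(K+1+g)(v/A)^\eta.$$
Since $K=O(\log(A/v))$, we have $K\ge1$ and (8) whenever $u$ is below a constant depending only on $\eta$ and $\gamma$. Proposition 2 gives $\mathsf R(\rho)\ge Kv(1-\sqrt\gamma)$ for all $\rho$.

With $\eta=\gamma=1/2$, this is at least $c_1\min\{1,u\log(A/u)\}$. In the asymptotic regime we eventually have $v=(1-\eta)u$, and the first term in the minimum defines $K$. Thus
$$\liminf\frac{\inf_\rho\mathsf R(\rho)}{u\log(A/u)}\ge(1-\eta)^2\,\frac{1-\sqrt\gamma}{\log(1/\gamma)}.$$
The right side tends to $1/2$ as $\eta\downarrow0$ and $\gamma\uparrow1$. $\square$

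### B.4 Proof of Corollary 2

The upper bound follows from Theorem 3, since $\mathcal D\subseteq\mathcal D_A$. For the lower bound, use the construction in Proposition 2 with
$$m=g=2,\quad\kappa=0,\quad\gamma=\tfrac12,\quad v=\frac1{20n},\quad K=\Big\lfloor\frac{\log_2n}{2\ell+2}\Big\rfloor,\quad h=2^K.$$
Condition (9) holds as in B.3. We have $n|q|=(K+3)/20$ and $|\mathcal V|=(K+3)!$, so (10) holds with $M$ bounded by a power of $\log n$.

Replace the uniform components $\mu_0$ and $\mu_{s,\omega}$ by rescaled copies, on the same intervals, of a fixed $C^\infty$ density with compact support in $(0,1)$. The components remain mutually singular, so all distances and likelihood ratios in the proof are unchanged.

On $[0,1/2)$, the derivatives of orders at most $\ell$ of all resulting densities are bounded by a constant depending only on $\ell$. On $[1/2,1)$ they are
$$O\big(v|\Omega|(M|\Omega|)^\ell\big)=n^{-1}2^{K(\ell+1)}(\log n)^{O(1)}=o(1).$$
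All distributions used therefore lie in $\mathcal D$ for large $n$. Hence $\mathsf R(\rho)\ge Kv(1-2^{-1/2})\gtrsim(\log n)/n$ for every $\rho$. $\square$

## References

1. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
2. J. D. Banfield and A. E. Raftery. Model-based Gaussian and non-Gaussian clustering. *Biometrics* 49, 1993.
3. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
4. A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 1998.
5. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
6. O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
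7. P. Coretto and C. Hennig. Robust improper maximum likelihood: tuning, computation, and a comparison with other methods for robust Gaussian clustering. *J. Amer. Statist. Assoc.* 111, 2016.
8. D. L. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.
9. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 1993.
10. J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
11. I. Kim and A. Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639, 2025.
12. R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 1976.
13. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
14. E. Modak, S. Balakrishnan and A. T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750, 2025.
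15. M. M. Müller, Y. Luo and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765, 2025.
16. B. Park, S. Balakrishnan and L. Wasserman. Robust universal inference for misspecified models. arXiv:2307.04034, 2023.
17. K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.
18. Z. Usiskin. Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35, 1964.
19. L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *Proc. Natl. Acad. Sci.* 117, 2020.
20. I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 2024.
21. W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 1995.
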